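# Which Rewards Make Imitation from a Replay Buffer Converge? An Exact Criterion for Convex Discriminator Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy adversarial imitation fits a discriminator with one loss and rewards the policy with another function of its output. We determine when this loop converges. We assume finite MDPs, exact expectations and optimization, a buffer that keeps all past policies, and compact convex discriminator classes containing the trivial discriminator. Convergence means that the averaged policy catches up with the expert on every score in the class.

Consider a classifier with smooth, strictly convex losses $\ell_E,\ell_A$ and a continuous reward map $g$, all normalized at zero. We prove that the loop converges on every instance if and only if
$$-z\ell_E'(z)\le g(z)\le\ell_A(z)$$
and an explicit sign condition holds where the left inequality is tight. A violation of the right inequality at a single point makes the agent cycle forever in some MDP, even if every equilibrium matches the expert. The GAIL reward lies exactly on this boundary.

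We also prove that Policy Contrastive Imitation Learning converges with its actual InfoNCE loss and cosine reward, for any temperature and number of negatives. The exponentiated similarity can fail for every finite number of negatives. With infinitely many negatives and nonnegative similarities, we obtain an exact criterion for smooth increasing rewards.

## 1 Introduction

Adversarial imitation learning (AIL) turns demonstrations into a reward by training a discriminator to tell the expert from the agent (Ho & Ermon, 2016). Sample-efficient implementations depart from the underlying min-max game in two ways. They draw the agent's data from a replay buffer, and they use a reward that differs from the discriminator's loss (Kostrikov et al., 2019).

Policy Contrastive Imitation Learning (PCIL; Huang et al., 2023) makes the second departure especially clear. It trains an encoder with InfoNCE but rewards cosine similarity to the expert, and its ablation shows that changing the reward can destroy performance. Huang et al. justify the method by linearizing the one-negative loss and comparing the resulting zero-sum objective with total variation. This removes the mismatch between loss and reward, and it does not address the training dynamics.

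In this paper, we ask which rewards make the mismatched loop converge. We study an idealized loop with finite MDPs, convex discriminator classes, full replay and exact updates. In this setting the answer is exact, and it is stricter than an equilibrium argument suggests. For example, multiply the logit by $\lambda$ before applying the GAIL reward. Every equilibrium still matches the expert for $1<\lambda\le2$, yet for each such $\lambda$ there is an MDP in which training never selects the expert's action.

Our contributions are the following.

1. We give a necessary and sufficient condition for a classifier-based reward to be convergent (Theorem 1). The main step is a cycle that exploits an arbitrarily small violation.
2. We identify a band of rewards that have only correct equilibria and work on-policy, but fail under replay (Proposition 2).
3. We prove a convergence rate for PCIL without linearization and delimit which transformations of its reward remain convergent (Theorem 3).

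## 2 Preliminaries

### 2.1 Notations

We consider a finite MDP. The discriminator sees an input from a finite set $\mathcal X$, such as a state-action pair or the next state. The occupancy measures on $\mathcal X$ of all policies, including mixtures, form a compact convex set $Q$. The expert's occupancy measure is $p\in Q$. We write $\rho[h]=\sum_x\rho(x)h(x)$, also for signed $\rho$. The coverability of the MDP is
$$C_{\rm cov}=\sum_x\max_{\rho\in Q}\rho(x)\le|\mathcal X|.$$

### 2.2 Adversarial Imitation from a Replay Buffer

A discriminator $f$ has a loss $L(f;q)$ against agent data $q$ and a score $s_f:\mathcal X\to\mathbb R$. It ranges over a compact convex class $\mathcal F$ containing a trivial discriminator $f_\circ$.

**Classifiers.** Here $f:\mathcal X\to\mathbb R$ is a logit, $s_f=f$, $f_\circ=0$, and
$$L(f;q)=p[\ell_E(f)]+q[\ell_A(f)].$$
Both losses are $C^2$ with positive second derivatives. They satisfy $\ell_E(0)=\ell_A(0)=0$ and $\ell_A'(0)=-\ell_E'(0)=1$. After shifting and scaling, this covers the logistic and least-squares losses.

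**Contrastive encoders.** Here $f$ is the kernel $K(x,y)=\Phi(x)^\top\Phi(y)$ of a unit-norm encoder $\Phi$, and $f_\circ\equiv1$. The score is PCIL's reward, $s_K(x)=\mathbb E_{x_0\sim p}K(x_0,x)$. With temperature $\tau>0$ and independent $x_0,x_+\sim p$ and $y_1,\dots,y_n\sim q$, the centered InfoNCE loss is
$$L(K;q)=\mathbb E\log\frac{1+\sum_{i=1}^n e^{(K(x_0,y_i)-K(x_0,x_+))/\tau}}{n+1}.$$
For $n=\infty$ we use the limit $\mathbb E_{x_0}\log q[e^{K(x_0,\cdot)/\tau}]-p[s_K]/\tau$ and read $n/(n+1)$ as $1$. Convexity of $\mathcal F$ corresponds to allowing concatenations $(\sqrt\alpha\,\Phi,\sqrt{1-\alpha}\,\Phi')$. It holds, for example, for the class of all encoders.

**The loop.** A warm-up policy is run for $t_0\ge1$ stages, giving $\rho_1=\dots=\rho_{t_0}\in Q$. Given a reward map $g$, for $t\ge t_0$ we set
$$q_t=\frac1t\sum_{i\le t}\rho_i,\qquad f_t\in\arg\min_{f\in\mathcal F}L(f;q_t),\qquad \rho_{t+1}\in\arg\max_{\rho\in Q}\rho[g(s_{f_t})].$$
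We measure progress by the apprenticeship-learning objective
$$\operatorname{Gap}(q)=\max_{f\in\mathcal F}(p-q)[s_f].$$
For encoders, this is the quantity $D_{cont}$ of Huang et al., taken over $\mathcal F$.

We call $g$ **convergent** if $\operatorname{Gap}(q_t)\to0$ for every finite MDP, expert, class $\mathcal F$ as above, warm-up and tie-breaking rule. Note that $q_t$ is the occupancy measure of the uniform mixture of past policies.

## 3 Convergent Imitation Rewards

### 3.1 Overview

We treat classifiers in Section 3.2 and contrastive encoders in Section 3.3. Section 3.4 proves the positive statements, using the discriminator's advantage as a potential. The appendix contains one supporting estimate and all counterexamples.

### 3.2 Classifier-Based Rewards

Let $g:\mathbb R\to\mathbb R$ be continuous, with a positive derivative at zero. Positive affine changes of $g$ do not affect the loop, so we normalize $g(0)=0$ and $g'(0)=1$.

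**Theorem 1** (Exact criterion). *For classifiers, $g$ is convergent if and only if the following three conditions hold.*

- **(U)** *$g(z)\le\ell_A(z)$ for all $z$.*
- **(L)** *$g(z)\ge-z\ell_E'(z)$ for all $z$.*
- **(T)** *On the possibly empty set $Z=\{z\ne0:g(z)=-z\ell_E'(z)\}$, the map $g$ is either everywhere positive or everywhere negative.*

*If (U) fails, there are a finite MDP, a linear class with $\ell_1$-bounded weights, and a warm-up for which the agent cycles forever through non-expert actions under every tie-breaking rule. One fixed reward in the class makes all these actions worse than the expert by the same positive amount.*

Conditions (L) and (T) rule out false fixed points. Condition (U) is also needed to rule out cycles. Indeed, $\ell_A(z)<z\ell_A'(z)$ for $z\neq0$, and a reward strictly below the larger curve already has the right equilibria.

**Proposition 2** (Equilibria and on-policy training). *Suppose $-z\ell_E'(z)<g(z)<z\ell_A'(z)$ for all $z\ne0$. If $f$ minimizes $L(\cdot;q)$ and $\operatorname{Gap}(q)>0$, then $p[g(f)]>q[g(f)]$. Hence every policy that is optimal for its own discriminator's reward has zero gap.*

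*Moreover, if each $f_t$ minimizes $L(\cdot;\rho_t)$ and $\sum_{t\le T}(p-\rho_t)[g(f_t)]=o(T)$, then $\operatorname{Gap}(q_T)\to0$.*

### 3.3 Similarity-Based Rewards

**Theorem 3** (Contrastive rewards). *Fix $\tau>0$ and $n\in\{1,2,\dots,\infty\}$. Let $g$ be $C^2$ on $[-1,1]$ with $g'>0$.*

**(a)** *The cosine reward $g(s)=s$ is convergent. More generally, let the policies $\rho_{t+1}\in Q$ be arbitrary and put $\operatorname{Reg}_T=\sum_{t=t_0}^{T-1}(p-\rho_{t+1})[s_{f_t}]$. Then*
$$\operatorname{Gap}(q_T)^2\le C_{n,\tau}\,\frac{t_0+C_{\rm cov}\log(T+1)+\max(\operatorname{Reg}_T,0)}{T}.$$

**(b)** *If, for some $c\in(0,1)$,*
$$\frac{\tau g''(c)}{g'(c)}\notin\Big[-\frac2{n+1},\ \frac n{n+1}\Big],$$
*then $g$ is not convergent, even for classes of entrywise nonnegative kernels.*

**(c)** *For $n=\infty$ and classes of entrywise nonnegative kernels, $g$ is convergent if and only if $0\le\tau g''\le g'$ on $[0,1]$.*

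Exact policy optimization gives $\operatorname{Reg}_T\le0$. Part (a) also covers any reinforcement learning method with sublinear regret against the expert.

### 3.4 Theoretical Analysis

Let $V(q)=-\min_{f\in\mathcal F}L(f;q)$. This function is continuous and nonnegative. The following estimate is proved in Appendix A.

**Lemma 4.** *We have $\operatorname{Gap}(q)^2\le CV(q)$. For arbitrary policies $\rho_{t+1}\in Q$, there are numbers $a_t\ge0$ with*
$$V(q_{t+1})\le-L(f_t;q_{t+1})+\frac{a_t}{t+1},\qquad\sum_{t=t_0}^{T-1}a_t\le C\,C_{\rm cov}\log(T+1).$$
*For classifiers, $C$ depends only on the losses and a bound on the logits. For encoders, it depends only on $n$ and $\tau$.*

**Sufficiency in Theorem 1.** Let $f$ minimize $L(\cdot;q)$. Since $\mathcal F$ is convex and contains $0$,
$$S:=-p[f\ell_E'(f)]-q[f\ell_A'(f)]\ge0.$$
Define $\Gamma(q,f)=p[g(f)]-q[\ell_A(f)]$. Then
$$\Gamma(q,f)=p[g(f)+f\ell_E'(f)]+q[f\ell_A'(f)-\ell_A(f)]+S.$$
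By (L) and convexity, all three terms are nonnegative.

Suppose $\Gamma(q,f)=0$. The second term forces $f=0$ on the support of $q$, so $p[g(f)]=\Gamma(q,f)=0$. The first term forces $f\in Z\cup\{0\}$ on the support of $p$. Condition (T) then gives $f=0$ there too, and hence $V(q)=0$.

By (U) and the optimality of the policy,
$$\rho_{t+1}[\ell_A(f_t)]\ge\rho_{t+1}[g(f_t)]\ge p[g(f_t)].$$
Since $L$ is affine in $q$, Lemma 4 yields
$$V(q_{t+1})\le V(q_t)-\frac{\Gamma(q_t,f_t)}{t+1}+\frac{a_t}{t+1}.$$
Summing over dyadic blocks shows that $\sum_t a_t/(t+1)<\infty$. Therefore $V(q_t)$ converges and $\liminf_t\Gamma(q_t,f_t)=0$. By compactness, some subsequence tends to a pair $(q,f)$ with $f$ optimal for $q$ and $\Gamma(q,f)=0$. Thus $V(q_t)\to0$, and so $\operatorname{Gap}(q_t)\to0$. ∎

**Proof of Proposition 2.** With the same $S$,
$$(p-q)[g(f)]=p[g(f)+f\ell_E'(f)]+q[f\ell_A'(f)-g(f)]+S\ge0.$$
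Equality forces $f=0$ on both supports, so that $V(q)=\operatorname{Gap}(q)=0$. This proves the first claim.

By compactness, for each $\eta>0$ the left side is bounded away from zero whenever $\operatorname{Gap}(q)\ge\eta$. Under the regret assumption, only $o(T)$ stages can therefore have $\operatorname{Gap}(\rho_t)\ge\eta$. The second claim follows because $\operatorname{Gap}$ is bounded and convex. ∎

**Proof of Theorem 3(a) and sufficiency in (c).** We first show that InfoNCE is concave in the distribution of its negatives. This is clear for $n=\infty$. For finite $n$, fix $x_0,x_+$ and put $U(y)=e^{(K(x_0,y)-K(x_0,x_+))/\tau}$. Frullani's formula for the logarithm gives
$$\mathbb E\log\Big(1+\sum_iU(y_i)\Big)=\int_0^\infty e^{-\lambda}\big(1-q[e^{-\lambda U}]^n\big)\frac{d\lambda}{\lambda},$$
and the integrand is concave in $q$.

Concavity and Lemma 4 give
$$(t+1)V(q_{t+1})\le tV(q_t)-L(f_t;\rho_{t+1})+a_t.\tag{1}$$
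Jensen's inequality gives
$$L(K;\rho)\ge\frac{n}{(n+1)\tau}(\rho-p)[s_K].$$
In particular, $V\le2/\tau$. Summing (1) and using $\operatorname{Gap}^2\le CV$ proves (a).

For (c), the score $s=s_{f_t}$ takes values in $[0,1]$. The hypothesis says that $g$ and the increasing function $h=\exp(g^{-1}/\tau)$ are convex on the relevant intervals. Hence
$$\rho_{t+1}[e^{s/\tau}]\ge h(\rho_{t+1}[g(s)])\ge h(p[g(s)])\ge e^{p[s]/\tau}.$$
Jensen's inequality over the anchor $x_0$ now gives
$$L(f_t;\rho_{t+1})\ge\log\rho_{t+1}[e^{s/\tau}]-p[s]/\tau\ge0.$$
Summing (1) proves convergence. ∎

## 4 Examples

**Logistic discriminators.** Let $D=\operatorname{sigmoid}(z)$ be the predicted probability of "expert". The normalized losses are $\ell_A(z)=\ell_E(-z)=z+2\log\cosh(z/2)$, so (L) and (U) read
$$-z\tanh(z/2)\le g(z)-z\le2\log\cosh(z/2).$$
Consider the family
$$g_\lambda(z)=\frac2\lambda\log\frac{1+e^{\lambda z}}2=z+\frac2\lambda\log\cosh\frac{\lambda z}2,\qquad g_0(z)=z.$$
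Up to normalization, $\lambda=1$ gives $-\log(1-D)$, $\lambda=0$ gives $\log D-\log(1-D)$, and $\lambda=-1$ gives $\log D$.

The family is nondecreasing in $\lambda$, and $g_\lambda(z)=z+\lambda z^2/4+O(z^4)$. Also, $z\tanh(z/2)>\log\cosh z$ for $z\ne0$. To see this, put $v=\tanh(z/2)$. For $z>0$, the difference has derivative $(1-v^2)\big(z/2-v/(1+v^2)\big)>0$. These facts give the following classification.

| Range | Behavior |
|---|---|
| $\lambda<-2$ | Some MDP has a false fixed point. |
| $-2\le\lambda\le1$ | The reward is convergent. |
| $1<\lambda\le2$ | All equilibria have zero gap, but some MDP cycles. |
| $\lambda>2$ | Some MDP cycles. |

**A learned reward.** Chirra et al. (2025) found the reward $\operatorname{sigmoid}(z)\operatorname{sigmoid}(2z)$ by evolutionary search with on-policy training. Its normalized expansion is $z+z^2/3+O(z^3)$. It violates (U), so it is not convergent under replay.

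**Contrastive rewards.** The reward $g(s)=e^{s/\tau}$ mirrors the exponential in the InfoNCE loss. It has $\tau g''/g'=1>n/(n+1)$, so it is not convergent for any finite $n$. In Theorem 3(c), the cosine reward and this exponential are the two ends of the admissible range.

## 5 Related Work

### 5.1 Imitation Learning

Game formulations go back to Abbeel & Ng (2004) and Syed & Schapire (2007), and Swamy et al. (2021) give a general no-regret treatment. When $g=\ell_A$, our loop is the Frank–Wolfe method, or follow-the-leader against best response (Abernethy & Wang, 2017). Our positive arguments build on that standard analysis. The new points are the asymmetric boundary, its necessity, and the contrastive case.

Kostrikov et al. (2019) train the discriminator on an uncorrected buffer. Chang et al. (2024) point out the missing guarantee and propose a reweighted zero-sum method. Chen et al. (2026) prove convergence for a linear objective that reuses the last $o(\sqrt T)$ policies. Reward maps have been compared through their associated divergences (Ghasemipour et al., 2019) and experimentally (Orsini et al., 2021; Chirra et al., 2025). We know of no earlier necessary and sufficient condition on the reward.

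Our cycle is in the tradition of Shapley's (1964) example for fictitious play. Here, however, the two payoffs are tied together by a prescribed loss and reward, which may differ arbitrarily little.

### 5.2 Surrogate Losses and Representation Learning

Theorem 1 is similar in spirit to classification calibration (Bartlett et al., 2006), but it concerns dynamics. Liu et al. (2017) show that the optimal generators of restricted $f$-GANs match moments. The infinite-negative limit of InfoNCE is studied by Wang & Isola (2020). The coverability sum in Lemma 4 follows Xie et al. (2023). The profile $\varphi$ in Appendix B is the classical logarithmic cutoff from potential theory.

## 6 Conclusion

For convex discriminator classes and exact updates, two curves computed from the classifier's loss determine which rewards converge under full replay. Correct equilibria are not enough. PCIL's cosine reward converges in the same setting, while natural transformations of it can fail.

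The positive results concern the averaged policy and do not cover nonconvex network classes or finite buffers. Our constant $C_{n,\tau}$ is exponential in $1/\tau$ and, for finite $n$, in $n$. The counterexamples are worst-case instances, and a slight violation may require a large MDP and produce a small gap.

## Appendix A. Proof of Lemma 4

**Step 1: the gap.** For $f\in\mathcal F$ and $\lambda\in[0,1]$, Taylor's theorem gives
$$L(f_\circ+\lambda(f-f_\circ);q)\le-\lambda c_0(p-q)[s_f]+C\lambda^2.$$
Here $c_0=1$ for classifiers and $c_0=n/((n+1)\tau)$ for encoders. Enlarge $C$ so that $\lambda=c_0\operatorname{Gap}(q)/(2C)$ is always at most $1$. This choice gives $V(q)\ge c_0^2\operatorname{Gap}(q)^2/(4C)$.

**Step 2: stability.** Put $q=q_t$, $q'=q_{t+1}$, $f=f_t$ and $h=f_{t+1}-f_t$. Let $\chi^2=\sum_{q'(x)>0}(q(x)-q'(x))^2/q'(x)$. Since $q\le2q'$, we have $\chi\le1$. We claim that, for a suitable seminorm,
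$$L(f+h;q')\ge L(f;q')+\langle\nabla L(f;q'),h\rangle+c\|h\|^2,$$
$$|\langle\nabla L(f;q')-\nabla L(f;q),h\rangle|\le C\chi\|h\|.$$

*Case 1: classifiers.* Take $\|h\|^2=q'[h^2]$. The first bound follows from $\ell_A''>0$ on the range of the logits. The second is Cauchy–Schwarz applied to $(q'-q)[\ell_A'(f)h]$.

*Case 2: finite $n$.* Put $d_i=(h(x_0,y_i)-h(x_0,x_+))/\tau$ and $d_0=0$. Take $\|h\|^2=\mathbb E d_1^2$, with negatives drawn from $q'$. The softmax weights $\pi_0,\dots,\pi_n$ are bounded below. Along $h$, the integrand has second derivative $\operatorname{Var}_\pi(d)\ge\pi_0\pi_1d_1^2$, which proves the first bound.

Its first derivative is $\sum_i\pi_id_i$, whose second moment is at most $n\|h\|^2$. The chi-square divergence of $q^{\otimes n}$ from $q'^{\otimes n}$ is $(1+\chi^2)^n-1\le2^n\chi^2$. Cauchy–Schwarz proves the second bound.

*Case 3: $n=\infty$.* Take $\|h\|^2=\mathbb E_{x_0}\operatorname{Var}_{q'}h(x_0,\cdot)$. For a fixed anchor, the second derivative is the variance of $h/\tau$ under $q'$ tilted by $U=e^{K(x_0,\cdot)/\tau}$. Tilting changes variances by bounded factors, which proves the first bound.

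Let $\tilde h$ be $h(x_0,\cdot)$ centered under the tilted distribution at $K=f$. The difference of first derivatives is $(q'-q)[U\tilde h]/(\tau q[U])$. Cauchy–Schwarz proves the second bound.

In all cases, optimality gives $\langle\nabla L(f;q),h\rangle\ge0$. Therefore
$$-V(q')\ge L(f;q')-C\chi\|h\|+c\|h\|^2\ge L(f;q')-C'\chi^2.$$
We set $a_t=C'(t+1)\chi^2$.

**Step 3: summation.** Put $S_t=tq_t$ and $\mu(x)=\max_{\rho\in Q}\rho(x)$. Since $q'-q=(\rho_{t+1}-q)/(t+1)$ and $\rho_{t+1}\le\min(\mu,S_{t+1})$,
$$(t+1)\chi^2\le\frac2{t+1}+\sum_x\frac{\rho_{t+1}^2}{S_{t+1}}\le\frac2{t+1}+\sum_x\frac{2\mu\,\rho_{t+1}}{S_{t+1}+\mu}\le\frac2{t+1}+\sum_x2\mu\log\frac{S_{t+1}+\mu}{S_t+\mu}.$$
Terms with a zero denominator are omitted. The last sum telescopes over $t$ to at most $2C_{\rm cov}\log(T+1)$. ∎

## Appendix B. The Cycle

Write $\ell=\ell_A$ and $\Delta=g-\ell$, and suppose $\Delta(z_0)>0$. We build a peak in the logit that travels around a ring of actions. The agent collects the surplus $\Delta$ at the peak, and doing so pushes the peak forward. A logarithmic profile makes neighboring peaks close enough that the discriminator does not spread over many of them.

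For small $\kappa'>0$, the function $\lambda\mapsto\Delta(\lambda z_0)-\kappa'\lambda$ has a positive maximum on $[0,1]$, at some $\lambda_*>0$. With $a=\lambda_*z_0$ and $\kappa=\kappa'\lambda_*$, we have
$$\Delta(a)>0,\qquad\Delta(\lambda a)\le\Delta(a)-\kappa(1-\lambda)\quad(0\le\lambda\le1).\tag{2}$$

For a large integer $m$, set
$$N=m^2,\quad H=\log m,\quad\varepsilon=H^{-3/2},\quad\beta=1-\tfrac1m,\quad\sigma=1-\tfrac1{4m},\quad\xi=m^{-3}.$$
Asymptotic notation refers to $m\to\infty$ and is uniform over time. For $i\in\mathbb Z$, put $\langle i\rangle=\max(i,1-i)$ and
$$\varphi(i)=\Big(1-\frac{\log\langle i\rangle}{H}\Big)_+,\qquad\psi(i)=\begin{cases}0&i<0,\\1/2&i=0,\\\beta^{i-1}&i\ge1.\end{cases}$$
A bar denotes periodization, as in $\bar\psi(i)=\sum_{l\in\mathbb Z}\psi(i+lN)$.

For an action $u\in\mathbb Z_N$ and weights $w\in\mathbb R^{\mathbb Z_N}$, define the linear functions
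$$z_u(w)=a\sum_kw_k\bar\varphi(k-u),\qquad y_u(w)=-\sum_kw_k\big[\varepsilon\bar\psi(k-u)+\ell(a\bar\varphi(k-u))\big].$$
The ideal loss and reward of action $u$ are
$$\Lambda_u=\ell(z_u)+y_u,\qquad R_u=g(z_u)+y_u=\Lambda_u+\Delta(z_u).$$
Each $\Lambda_u$ is convex, and at the $k$th basis vector $\Lambda_u(e_k)=-\varepsilon\bar\psi(k-u)$.

Let $\bar\omega_u$ be the cumulative weight of action $u$ after $t$ stages, and put $G=\sum_u\bar\omega_u\Lambda_u$. Let $W$ be the unit $\ell_1$ ball or its nonnegative part.

**Lemma 5.** *For large $m$, there is a warm-up on the actions in $\mathbb Z_N$ with the following property. Suppose that, as long as the expert action has not been played, each stage satisfies two conditions.*

1. *The weights $w$ minimize over $W$ a differentiable convex function $\tilde G$ with $|\tilde G-G|\le\xi t$ and $\|\nabla\tilde G-\nabla G\|_\infty\le\xi t$ on $W$.*
2. *One unit of weight is split among actions of maximal payoff. Whenever $w\ge0$ and $\|w\|_1=1$, the expert's payoff is zero and that of $u$ is within $\xi$ of $R_u(w)$.*

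*Then the expert action is never played, and play goes around $\mathbb Z_N$ forever.*

*Proof.*

**Step 1: shifting the peak is cheap.** We show that, for $d\ge1$,
$$\sum_{i\in\mathbb Z_N}\bar\varphi(i)^2\le\frac{4m}{H^2},\qquad\sum_{i\in\mathbb Z_N}(\bar\varphi(i+d)-\bar\varphi(i))^2\le\frac{C\min(d,m)}{H^2}.\tag{3}$$
Comparison with an integral gives $\sum_{l=1}^M\log^2(M/l)\le2M$. This proves the first bound, and hence the second for $d\ge m$.

For $d<m$, there is no wraparound, and each summand is at most $H^{-2}\log^2(\langle i+d\rangle/\langle i\rangle)$. If $|i|\le3d$, the squared logarithm is at most $\log^2(4d/\langle i\rangle)+\log^2(4d/\langle i+d\rangle)$. If $|i|>3d$, it is at most $4d^2/i^2$. Both ranges sum to $O(d)$.

**Step 2: the agent follows the peak.** Let $w=(1-\alpha)e_j+\alpha e_{j+1}$ with $\alpha\in[0,1]$. We claim that only $j$ and $j+1$ can be played, that playing $j$ requires $\alpha<1$, and that playing $j+1$ requires $\alpha>0$.

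Since $\varphi(0)=\varphi(1)=1$, we have $z_j(w)=a$ and
$$R_j(w)=\Delta(a)-\varepsilon(1+\alpha)/2+o(\varepsilon).$$
Thus $j$ beats the expert. Convexity gives $\Lambda_u(w)\le0$ for every $u$. By (2) and $\varepsilon=o(1/H)$, action $j$ therefore beats every $u$ with
$$z_u(w)/a\le1-\frac{\log2}{2H}.$$
This covers all $u\notin\{j-1,j,j+1\}$, the action $j+1$ when $\alpha=0$, and the action $j-1$ when $\alpha\ge1/2$.

If $\alpha<1/2$, then $R_{j-1}(w)\le\Delta(a)-\varepsilon\beta$, so $j$ again beats $j-1$. If $\alpha=1$, then $R_{j+1}(w)=\Delta(a)-\varepsilon/2+o(\varepsilon)$, so $j+1$ beats $j$. All these margins exceed $\varepsilon/5>2\xi$, which proves the claim.

**Step 3: an invariant for the buffer.** We divide time into phases $j=0,1,\dots$. In phase $j$, plays of the actions $j,j+1$ modulo $N$ are credited to weights $\omega_j,\omega_{j+1}$ indexed by integers. Their periodization is $\bar\omega$.

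Put $P_k=\sum_{u\in\mathbb Z}\omega_u\psi(k-u)$. Then $G(e_k)=-\varepsilon\bar P_k$ and
$$P_{k+1}=\beta P_k+(1-\beta/2)\omega_k+\omega_{k+1}/2.\tag{4}$$
Phase $j$ starts with $\omega_{j+1}=0$ and ends once $\omega_{j+1}\ge P_{j+1}/m$. Write $P^*=\max(P_j,P_{j+1})$. We maintain
$$\omega_u=0\ \ (u>j+1),\qquad\omega_u\le\frac{3P_u}m\ \text{ and }\ P_{u-1}\le\sigma P_u\ \ (u\le j),\qquad P^*\ge\frac{m^2}2.\tag{5}$$

For the warm-up, take $\omega_u=m(1+1/m)^u$ for $u\le0$ and $\omega_u=0$ otherwise. These weights sum to $t_0=m(m+1)$ and are produced by $t_0$ stages of one randomized policy. They give $P_u=(m+1)\omega_u/2$ for $u\le0$, so (5) holds with $j=0$.

During phase $j$, we have $\omega_{j+1}<P_{j+1}/m$. By (4), $P_{k+1}\le\sigma P_k$ for all $k\ge j+1$. Together with (5), this gives $P_k\le\sigma^dP^*$, where $d$ is the distance from $k$ to $\{j,j+1\}$. Represent each residue $k$ by an integer nearest to this pair. Summing geometric series and using $\sigma^{N/2}\le e^{-m/8}$, we obtain
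$$t=O(P^*),\qquad\max_u\bar\omega_u=O(P^*/m),\qquad\bar P_k=P_k+o(P^*/m).\tag{6}$$

**Step 4: the discriminator stays on one edge.** Put $E=\varepsilon P^*/m$, so that $\xi t=o(E)$. Let $w$ minimize $\tilde G$ on the edge $[e_j,e_{j+1}]$. Then $\tilde G(w)\le-\varepsilon P^*+o(E)$. Define
$$B(v)=\tilde G(v)-\tilde G(w)-\langle\nabla\tilde G(w),v-w\rangle.$$
Since $\ell''$ is bounded on $[-|a|,|a|]$,
$$B(v)\le C\sum_u\bar\omega_u(z_u(v)-z_u(w))^2+o(E).$$
By (3), (6) and $H^{-2}=o(\varepsilon)$,
$$B(e_k)\le o(E)\min(d+1,m),\qquad B(0),\,B(-e_k)\le o(\varepsilon P^*).$$

For $d\ge1$, on the other hand,
$$\tilde G(e_k)-\tilde G(w)\ge\varepsilon P^*(1-\sigma^d)-o(E)\ge\tfrac18E\min(d,m)-o(E).$$
For $v=0$ or $v=-e_k$, we have $G(v)\ge0$, because $\ell(z)+\ell(-z)\ge0$. Hence $\tilde G(v)-\tilde G(w)\ge\varepsilon P^*-o(E)$.

It follows that $\langle\nabla\tilde G(w),v-w\rangle>0$ at every vertex $v$ of $W$ off the edge. At the two endpoints this quantity is nonnegative. By convexity, every minimizer over $W$ lies on the edge.

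Write such a minimizer as $w=(1-\alpha)e_j+\alpha e_{j+1}$. If $\alpha<1$, then $\langle\nabla\tilde G(w),e_j-w\rangle=0$, and so
$$\tilde G(e_j)=\tilde G(w)+B(e_j)\le\tilde G(e_{j+1})+o(E).$$
The symmetric statement holds if $\alpha>0$. Combining these with Step 2 gives
$$\begin{aligned}j\text{ is played}&\ \Longrightarrow\ P_{j+1}-P_j\le o(P^*/m),\\ j+1\text{ is played}&\ \Longrightarrow\ P_{j+1}-P_j\ge-o(P^*/m).\end{aligned}\tag{7}$$

**Step 5: the invariant persists.** Each stage adds weight only to $j$ and $j+1$. It leaves $P_k$ unchanged for $k<j$, decreases no $P_k$, and raises $P_{j+1}-P_j$ by exactly $1/2$.

If $j$ is played, then (4) and (7) show that, before the stage,
$$\omega_j\le2(P_{j+1}-\beta P_j)\le(2+o(1))P_j/m.$$
Also $P_j=(1-o(1))P^*$, so $1=o(P_j/m)$. Hence $\omega_j\le3P_j/m$ after the stage, and (5) holds throughout the phase.

Within the phase, $P_j$ is a constant plus $\omega_j/2$, so (5) keeps $\omega_j$ bounded. If the phase never ended, $\omega_{j+1}$ would tend to infinity while $P_{j+1}-\omega_{j+1}/2$ stayed bounded. This would trigger the end of the phase, a contradiction.

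Apply (7) just before the first play of $j+1$. At least $\omega_{j+1}$ stages pass from then until the end of the phase. At that point,
$$P_{j+1}-P_j\ge\frac{P_{j+1}}{2m}-o(P^*/m).$$
Since $P_{j+1}\ge\beta P^*$, this gives $P_j\le\sigma P_{j+1}$. Moreover, $\omega_{j+1}\le P_{j+1}/m+1\le3P_{j+1}/m$ and $\omega_{j+2}=0$. Thus (5) holds at the start of phase $j+1$, and the lemma follows by induction. ∎

## Appendix C. Proofs of Necessity

In each example, the next state is drawn from a distribution that depends only on the action, and the discriminator sees the next state. Thus $Q$ is the convex hull of the actions' distributions.

### C.1 Necessity in Theorem 1

**Case 1: (U) fails.** The expert action leads to a state $o$. Action $u\in\mathbb Z_N$ leads to $x_u$ with probability $\delta/(1+\delta)$ and to $x_u'$ otherwise. For $\|w\|_1\le1$, define
$$f_w(o)=0,\qquad f_w(x_u)=z_u(w),\qquad f_w(x_u')=\delta y_u(w).$$
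After multiplication by $(1+\delta)/\delta$, the loss and reward of action $u$ are
$$\ell(z_u)+\delta^{-1}\ell(\delta y_u)\qquad\text{and}\qquad g(z_u)+\delta^{-1}g(\delta y_u).$$
As $\delta\to0$, the first tends uniformly to $\Lambda_u$, together with its gradient. The second tends uniformly to $R_u$. The expert's loss and reward are zero, so Lemma 5 applies for small $\delta$.

Finally, let $w^*=(1/N,\dots,1/N)$. Under the reward $f_{w^*}$, the expert beats every other action by
$$\frac{\delta}{(1+\delta)N}\sum_{i\in\mathbb Z_N}\big[\ell(a\bar\varphi(i))-a\bar\varphi(i)+\varepsilon\bar\psi(i)\big]>0,$$
where we used $\ell(z)\ge z$. This is a lower bound on $\operatorname{Gap}(q_t)$ for all $t$.

**Case 2: (L) fails.** Choose $a,b$ with $g(a)<b<-a\ell_E'(a)$. Take states $o,x,x'$ with $f=(0,a,\delta b)$, and let $\mathcal F=\{wf:|w|\le1\}$. The expert reaches $x$ with probability $\delta$ and $o$ otherwise. The only other action reaches $x'$ and is used for the warm-up.

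The loss divided by $\delta$ is $\ell_E(wa)+\delta^{-1}\ell_A(w\delta b)$. Its derivative at $w=1$ tends to $a\ell_E'(a)+b<0$, so $w=1$ is the unique minimizer for small $\delta$. The second action then beats the expert in reward by $\delta(b-g(a))+o(\delta)>0$, and it is played forever. Convexity gives $-a\ell_E'(a)\le a$, so the gap is at least $\delta(a-b)>0$.

**Case 3: (T) fails.** There is a distribution on at most two points of $Z$ under which $g$ has mean zero. Let this be the law of $f$ under the expert. The only other action reaches a state with $f=0$ and is used for the warm-up. Again take $\mathcal F=\{wf:|w|\le1\}$.

The derivative of the loss at $w=1$ is $p[f\ell_E'(f)]=-p[g(f)]=0$, so $w=1$ is optimal. Both actions earn zero, and the second may be played forever. Strict convexity gives $p[f]>-p[f\ell_E'(f)]=0$, so the gap stays positive. ∎

### C.2 Theorem 3(b) and Necessity in (c)

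**Step 1: an associated classifier.** Define
$$\ell_A(z)=(n+1)\log\frac{n+e^z}{n+1},\qquad\ell_E(z)=\frac{n+1}n\log\frac{1+ne^{-z}}{n+1},\qquad g_c(z)=\frac{g(c+\tau z)-g(c)}{\tau g'(c)}.$$
For $n=\infty$, take $\ell_A(z)=e^z-1$ and $\ell_E(z)=-z$. At zero, the second derivatives of $\ell_A(z)$, $-z\ell_E'(z)$ and $g_c(z)$ are $n/(n+1)$, $-2/(n+1)$ and $\tau g''(c)/g'(c)$, respectively. The hypothesis of (b) therefore makes $g_c$ violate (U) or (L) at arbitrarily small $z$.

Take the instance from Case 1 or Case 2, neither of which needs $\ell_E$ to be strictly convex. Write its expert distribution as $p^0$ and its logits as $f_w=\sum_kw_kf^{(k)}$. By choosing the violation point and $\delta$ small, we ensure that $0\le c+\tau f^{(k)}\le\sqrt c$ for all $k$.

**Step 2: the encoders.** Add $M$ background states with uniform distribution $\nu$. Replace the distribution $\rho$ of every action, including the expert's, by $(1-\zeta)\nu+\zeta\rho$.

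Let $v_0,v_*,v_1,\dots,v_M$ be orthonormal. The encoder $\Phi_k$ maps background state $i$ to $\sqrt c\,v_0+\sqrt{1-c}\,v_i$. It maps an original state $x$ to
$$\theta v_0+\sqrt{1-\theta^2}\,v_*,\qquad\theta=\frac{c+\tau f^{(k)}(x)}{\sqrt c}.$$
Its kernel $K_k$ is entrywise nonnegative. Our class consists of the kernels
$$K_w=(1-\|w\|_1)\mathbf 1+\sum_kw_kK_k,\qquad w\ge0,\quad\|w\|_1\le1.$$

**Step 3: comparison of the two loops.** For a background anchor, the similarity to an original state $x$ exceeds the similarity to any other background state by $\tau f_w(x)$. An original anchor is equally similar to all background states.

For finite $n$, tuples with at least two original states have probability $O(\zeta^2)$. Tuples that repeat a background anchor have probability $O(1/M)$. Among the remaining tuples, only those with an original positive or an original negative have nonzero loss. Hence
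$$L\big(K_w;(1-\zeta)\nu+\zeta q\big)=\frac{n\zeta}{n+1}\Big(p^0[\ell_E(f_w)]+q[\ell_A(f_w)]\Big)+O(\zeta^2+1/M).$$
For $n=\infty$, the same formula follows by expanding the logarithm, since an original anchor has probability $\zeta$ and loss $O(\zeta)$. In both cases, the error bound is uniform in $q$ and $w$ and also holds for gradients in $w$.

When $\|w\|_1=1$, an original state has score $c+\tau f_w(x)+O(\zeta)$. The background cancels when two actions are compared. The reward of action $\rho$ minus that of the expert is therefore
$$\zeta\tau g'(c)\big((\rho-p^0)[g_c(f_w)]+O(\zeta)\big).$$

Take $\zeta$ small and $M\ge\zeta^{-2}$. After rescaling, the hypotheses of Lemma 5 hold in Case 1, and the strict inequalities of Case 2 persist. Thus the expert action is never played.

For $\|w\|_1=1$, the expert's advantage in score over action $\rho$ is $\zeta\tau\big((p^0-\rho)[f_w]+O(\zeta)\big)$. This is positive for every non-expert action when $w=w^*$ in Case 1, or $w=1$ in Case 2. The gap therefore stays bounded away from zero, which proves (b). Necessity in (c) follows by taking $n=\infty$ and using continuity at the endpoints. ∎
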